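# Diversity in GANs Requires Discriminators as Large as the Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Ma and Risteski showed that for $\ell$-layer invertible generators in dimension $d$, a discriminator with $O(\ell d^2)$ parameters rules out mode collapse: up to polynomial factors, its Integral Probability Metric (IPM) dominates the squared Wasserstein distance. We determine how far this discriminator can be shrunk. For $\ell\le2$, the IPM of a single ReLU neuron already dominates a constant power of the Wasserstein distance. For every $\ell\ge3$, we construct generators in the same model on which any discriminator class with $P$ parameters, whatever its architecture, needs a power of order at least $\min\{\ell d^2/P,\ d/\log(\ell d)\}$. For $d\lesssim P\le \ell d^2$ this is tight up to the logarithm, and for three layers it is tight up to constants. Consequently, discriminators of the same width as the generator need comparable depth, and one-hidden-layer discriminators of any width fail on three-layer generators unless their weights are exponentially large. No complexity assumption is used.

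## 1 Introduction

A Generative Adversarial Network (GAN) [13] sees the data only through its discriminator. In practice the discriminator is often given roughly the size and depth of the generator. Is this necessary? Telling two distributions apart could be much easier than generating either of them.

This paper answers the question for invertible neural net generators. A much smaller discriminator suffices up to two layers. From three layers on, the discriminator must in the worst case have as many parameters as the generator.

### 1.1 Background on restricted approximability

A Wasserstein GAN [1] with discriminator class $\mathcal F$ minimizes an empirical version of the IPM

$$W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$

Arora et al. [2] observed that a small IPM need not imply a small Wasserstein distance $W_1$. Bai, Ma and Risteski [3] recovered the implication by requiring it only within a generator class $\mathcal G$, a property they call *restricted approximability*. The half of that property which guarantees diversity is

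$$W_{\mathcal F}(p,q)\ \ge\ \big(W_1(p,q)/K\big)^{\alpha}\qquad\text{for all }p,q\in\mathcal G. \tag{1}$$

A polynomial $K$ and a constant *exponent* $\alpha$ lead to polynomial sample complexity.

Two of their examples suggest different answers to our question. Gaussians have order $d^2$ parameters, yet one neuron with $d+1$ parameters satisfies (1). For $\ell$-layer invertible generators, they obtain $\alpha=2$ from a discriminator with $\ell+2$ layers and $O(\ell d^2)$ parameters, which computes log-likelihood ratios. They point out that this agrees with the practice of matching depths, but give no lower bound.

### 1.2 A trade-off between size and exponent

Let $\alpha^*(P)$ be the best exponent attainable with $P$ discriminator parameters and polynomial $K$, in the worst case over well-conditioned classes of $\ell$-layer invertible generators. For every $\ell\ge3$ and $d\lesssim P\le\ell d^2$, we prove

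$$\min\Big\{\frac{\ell d^2}{P},\ \frac d{\log(\ell d)}\Big\}\ \lesssim\ \alpha^*(P)\ \lesssim\ \min\Big\{\frac{\ell d^2}{P},\ d\Big\}. \tag{2}$$

For $\ell\in\{3,4\}$ the logarithm can be removed. Thus the parameter count of [3] is optimal up to a constant factor among all classes with a constant exponent, provided $\log\ell=o(d)$. The lower bound uses only covering numbers, so it applies to every architecture.

The threshold of three layers is exact. A single neuron has exponent at most $6$ on all well-conditioned two-layer generators. On three-layer generators with a fixed analytic activation, its exponent is $\Theta(d)$.

### 1.3 Design of generators that evade small discriminators

We start from two scalar distributions that differ only at high frequencies, and mask the scalar by adding a function of the other coordinates. The mask is determined by a key with $\Omega(\ell d^2)$ entries, stored in the weights. A discriminator that knows the key can remove the mask and see the difference.

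The main work is to show that different keys give almost orthogonal density differences, for $\exp(\Omega(\ell d^2\log(\ell d)))$ keys. Each discriminator then works for very few keys, and a small class misses most of them. The construction must use square, invertible, well-conditioned layers, so it cannot discard intermediate values or amplify them much.

### 1.4 Related work

The generators of Arora et al. [2] reach IPM $\epsilon$ by memorizing about $P/\epsilon^2$ points. At polynomial size this gives only an inverse-polynomial IPM, which is compatible with (1). Chen, Li, Li and Meka [6] fool all polynomial-size discriminators, assuming local pseudorandom generators. This cannot happen in our model, by [3]. They also show that certain explicit unconditional constructions would imply new circuit lower bounds. Our pairs are found by counting.

The closest unconditional result is due to Domingo-Enrich [10]. He gives two mixtures of exponentially many Gaussians that are separated by two-hidden-layer discriminators, while the one-hidden-layer IPM is $O(d^2\,0.77^d)$. Corollary 4.3 obtains the optimal rate $d^{-\Omega(d)}$ with three-layer invertible generators, as a special case of a bound for all architectures. Like him, we factor a Fourier integral over coordinates. Depth separations for function approximation include [8, 11, 15].

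Bounding the number of almost orthogonal vectors that correlate with one test is a standard statistical query argument [4, 12]. Hiding a moment-matched scalar distribution comes from Diakonikolas, Kane and Stewart [9], and was applied to generators in [7]. There the key is a unit vector, so those families are detected by discriminators with $O(d)$ parameters. Our keys use a constant fraction of all the weights.

Among the upper bounds, the exponent $O(d)$ for a neuron is a quantitative Cramér–Wold inequality of a known kind [5], and Theorem 3.2 is a multiscale form of Yatracos's construction [17]. We prove both to show that (2) is tight. The two-layer bound uses the link between IPMs and likelihood ratios from [3, 18].

## 2 Preliminaries and Notation

We work in the model of [3, Section 4.1].

**Assumption 1 (Invertible generators).** The class $\mathcal G$ consists of the laws of

$$A_\ell\,\sigma\big(\cdots\sigma(A_1Z+b_1)\cdots\big)+b_\ell,\qquad Z\sim\mathsf N(0,\mathrm{diag}(\gamma^2)),$$

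over all $A_i\in\mathbb R^{d\times d}$ and $b_i\in\mathbb R^d$ with $\|A_i\|_{\rm op},\|A_i^{-1}\|_{\rm op}\le R_W$ and $\|b_i\|\le R_b$. The vector $\gamma\in[\delta,1]^d$ and the twice differentiable activation $\sigma$ are fixed, with $\sigma(0)=0$, $\sigma'\in[1/\kappa,1]$ and $|(\sigma^{-1})''/(\sigma^{-1})'|\le\beta$.

Throughout, $N=\ell d$. We call $\mathcal G$ *well-conditioned* if $(R_W\kappa)^\ell$, $R_b$, $\beta$ and $1/\delta$ are at most $\mathrm{poly}(N)$. In this regime the constants in [3] are polynomial.

Rescaling a class rescales its IPM, so discriminators need a normalization. We allow quadratic growth, which covers log-densities.

**Definition 2.1.** A class $\mathcal F$ is a *$(P,\Lambda)$-class*, with $P,\Lambda\ge1$, if:

- $|f(x)|\le1+\|x\|^2$ for all $f\in\mathcal F$;
- for every probability measure $Q$ and $\epsilon\in(0,1]$, the set $\{f/(1+\|x\|^2):f\in\mathcal F\}$ contains an $\epsilon$-net in $L^2(Q)$ of size at most $(\Lambda/\epsilon)^P$.

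We say that $\mathcal F$ *has $P$ parameters* if this holds with $\Lambda\le\mathrm{poly}(N)$. It *has exponent* $\alpha\ge1$ on $\mathcal G$ if (1) holds with $K\le\mathrm{poly}(N)$.

Given the growth bound, there are two standard examples.

1. A family $f_a$ indexed by a subset of $[-1,1]^P$, with $|f_a(x)-f_{a'}(x)|\le\Lambda_0\|a-a'\|_\infty(1+\|x\|^2)$ and $\Lambda_0\geq 1$, is a $(P,3\Lambda_0)$-class. This includes the discriminators of [3], after division by a polynomial.
2. A class of pseudo-dimension $V\geq1$ is a $(2V,O(1))$-class. This follows from Haussler's bound $e(V+1)(2e/\epsilon)^V$ on the $L^1$ packing numbers of $[0,1]$-valued classes [14].

**Miscellaneous notation.** The letters $c,C$ denote positive absolute constants that may change between lines. Constants in $\lesssim$ may also depend on the degrees of the polynomials above. The *contrast* of $f$ is $|\mathbb E_pf-\mathbb E_qf|$. We write $\hat\nu$ for the characteristic function of $\nu$, and $\phi$ for the standard normal density.

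## 3 Restricted Approximability with Small Discriminators

We begin with what small classes can do. The proofs are in Appendix A.

### 3.1 A single neuron

Let

$$\mathcal F_1=\{x\mapsto\mathrm{ReLU}(v^\top x+b)-\mathrm{ReLU}(b):\ \|v\|\le1,\ b\in\mathbb R\}.$$

The condition $f(x)>t$ is a Boolean combination of $O(1)$ inequalities that are affine in $(v,b)$. So $\mathcal F_1$ has pseudo-dimension $O(d)$.

**Theorem 3.1.** *On every well-conditioned class, $\mathcal F_1$ has exponent $2d+6$. If $\ell\le2$, it has exponent $6$.*

Two layers are special because the log-density is then a sum of $O(d^2)$ terms, each depending on only two linear forms.

### 3.2 Intermediate sizes

**Theorem 3.2.** *For every well-conditioned class and every integer $P\ge1$, there is a $(P,3)$-class of $1$-Lipschitz functions with exponent $2+16\ell d^2/P$.*

This class is not a neural network. Its role is to show that the bound below is the best possible in terms of $P$.

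## 4 Lower Bounds for Neural Net Generators

### 4.1 Discriminators of arbitrary architecture

We consider three settings, each with a saturation level $\alpha_0$.

**(a) Periodic activation.** Here $\ell\in\{3,4\}$ and $\sigma(t)=\frac23(t+\frac12\sin t)$, a bi-Lipschitz variant of the snake activation [19]. Set $\alpha_0=d$.

**(b) Smoothed leaky ReLU.** Here $\ell\ge5$, $\tau\in[1/\ell,1/2]$ and $\omega=N^{-17}$. The activation is any $C^2$ function with $\sigma(0)=0$, $\sigma'\in[1-\tau,1]$ and $|\sigma''|\le\mathrm{poly}(N)$ whose slope is $1-\tau$ on $(-\infty,-\omega]$ and $1$ on $[\omega,\infty)$. Set $\alpha_0=\min\{\ell,d/\log N\}$.

**(c) Leaky ReLU with a ripple.** This is (b), except that $\sigma'(t)=1-\frac\tau2+\frac\tau2\cos(N^{15}t)$ for $t\ge t_*$, where $t_*\in[10N,11N]$ is a multiple of $2\pi N^{-15}$. Set $\alpha_0=d/\log N$.

In (a), take $\gamma=(1,\dots,1)$ and $R_W=N^{15}$. In (b) and (c), take $\gamma=(N^{-14},1,\dots,1)$ and $R_W=(1+1/\ell)/(1-\tau)$. In all cases $R_b=N^2$. The class is well-conditioned in (a), and also in (b) and (c) when $\tau=1/\ell$, at every depth.

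**Theorem 4.1.** *Let $d\ge C$, and let $\mathcal G$ be the class of setting (a), (b) or (c). For every $(P,\Lambda)$-class $\mathcal F$ there are $p,q\in\mathcal G$, whose generators differ only in their biases, such that*

$$W_1(p,q)\ge N^{-C},\qquad W_{\mathcal F}(p,q)\le N^C\big(\Lambda N^{-c\ell d^2/P}+N^{-c\alpha_0}\big).$$

*In setting (a), moreover, $\mathrm{TV}(p,q)\ge1/5$.*

The narrow smoothing window in (b) is a choice of units. Scaling $A_1$ by $1/\omega$ and $A_\ell$ by $\omega$, and rescaling the biases, produces the same distributions from an activation smoothed on $[-1,1]$.

Here is an outline; the full proof is in Appendix B. Split the coordinates into a scalar and two blocks $V,Y$. The generators essentially output

$$\Big(U_\pm-\tfrac1N\textstyle\sum_kV_k,\ \ \big(T_{s_k}(V_k)\big)_k,\ \ Y\Big),$$

where $T_s$ is a monotone map and the vectors $s_k$ are linear functions of $Y$ given by the key. By Plancherel's identity, the inner product of the density differences for two keys is an integral over one frequency. Low frequencies are negligible by the choice of $U_\pm$. At high frequencies, given $Y$, the integrand is a product of $\Omega(d)$ oscillatory integrals, many of which cancel. In a deep network $T_s$ is a staircase with $\Omega(\ell)$ steps, and each step stores a new matrix of the key.

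### 4.2 Consequences for size and depth

**Corollary 4.2.** *In each setting, a class with $P$ parameters and exponent $\alpha$ satisfies $\alpha\gtrsim\min\{\ell d^2/P,\alpha_0\}$.*

*Proof.* Suppose $K,\Lambda\le N^a$. Theorem 4.1 and (1) give $N^{-\alpha(a+C)}\le2N^{a+C-c\min\{\ell d^2/P,\,\alpha_0\}}$. Take logarithms and use $\alpha\ge1$. ∎

Settings (a) and (c), together with Section 3, prove (2).

For depth, consider discriminators with $L$ layers of width $O(d)$ that are polynomially Lipschitz in their parameters, as in [3]. They have $O(Ld^2)$ parameters. Against smoothed leaky ReLU generators they therefore need

$$\alpha\gtrsim\min\{\ell/L,\ d/\log N\}.$$

When $\log\ell=o(d)$, a constant exponent forces $L=\Omega(\ell)$.

For one hidden layer, additional width does not help.

**Corollary 4.3.** *For $d\ge C$, there are three-layer generators $p,q$ in setting (a), with $W_1(p,q)\ge d^{-C}$ and $\mathrm{TV}(p,q)\ge1/5$, such that every finite sum $f(x)=\sum_i\psi_i(v_i^\top x)$ of Lipschitz ridge functions satisfies*

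$$|\mathbb E_pf-\mathbb E_qf|\le d^{-cd}\sum_i\mathrm{Lip}(\psi_i)\|v_i\|.$$

*Proof.* Theorem 4.1 applied to $\mathcal F_1$ gives $W_{\mathcal F_1}(p,q)\le d^{-cd}$. Lemma A.1(ii) extends this bound, with a smaller $c$, to every $1$-Lipschitz ridge function. ∎

By Theorem 3.1, the rate $d^{-cd}$ is optimal up to the value of $c$.

## 5 Conclusion

On invertible generators with at least three layers, the number of discriminator parameters times the approximability exponent must be of the order of the number of generator parameters, until the exponent is nearly $d$. The discriminators of [3] thus have optimal size, and optimal depth for their width.

Our hard pairs are not explicit, and their Wasserstein distance is only inverse-polynomial. Two questions remain: whether the logarithm in (2) can be removed at all depths, and whether the term $\ell$ in $\alpha_0$ can be removed for the plain smoothed leaky ReLU.

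## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

A well-conditioned generator has output of norm at most $\mathrm{poly}(N)(1+\|Z\|)$. So $\mathcal G$ has polynomial $W_1$-diameter, and it suffices to treat pairs with $W_{\mathcal F_1}(p,q)\le\Delta$ for some $\Delta\in(0,1/2)$.

Let $\tilde O$ hide polynomials in $N$ and $\log(1/\Delta)$. By Gaussian tail bounds there is $R=\tilde O(1)$, $R\ge1$, such that under both $p$ and $q$,

$$\mathbb E\big[(1+\|X\|^2)\mathbf 1\{\|X\|>R\}\big]\le\Delta. \tag{3}$$

**Lemma A.1.** *(i) For all $\zeta\in\mathbb R^d$, $|\hat p(\zeta)-\hat q(\zeta)|\le4R(1+\|\zeta\|^2)\Delta$.*

*(ii) Let $u,u'$ be affine forms with coefficients bounded by $\mathrm{poly}(N)$. Let $a,b:\mathbb R\to\mathbb R$ have Lipschitz constants and values at $0$ bounded by $\mathrm{poly}(N)$. Then $a(u(x))\,b(u'(x))$ has contrast $\tilde O(\Delta^{2/5})$.*

*Proof.* (i) Let $w=\|\zeta\|>0$ and $t=\zeta^\top x/w$. Taylor's formula gives

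$$e^{iwt}=1+iwt-w^2\int_0^\infty\big[e^{iwr}(t-r)_++e^{-iwr}(-t-r)_+\big]dr.$$

The linear term has contrast at most $2w\Delta$. The integral over $r\le R$ has contrast at most $2R\Delta$. The rest of the integral is bounded by $\frac12t^2\mathbf 1\{|t|>R\}$, so its contrast is at most $\Delta$ by (3).

(ii) On $\|x\|\le R$, both forms are bounded by some $R'=\tilde O(1)$ with $R'\geq1$. Multiply $a$ and $b$ by a piecewise linear cutoff that equals $1$ on $[-R',R']$ and $0$ outside $[-2R',2R']$. By (3) this changes the contrast by $\tilde O(\Delta)$. The new functions have sup norm, Lipschitz constant and $H^1$ norm $\tilde O(1)$.

Let $a_s,b_s$ be their convolutions with $\mathsf N(0,s^2)$, for $s\le1$. This changes the product by $\tilde O(s)$ uniformly. By Cauchy–Schwarz,

$$\int|\hat a_s|=\tilde O(1),\qquad\int w^2|\hat a_s(w)|\,dw\le\|w\hat a\|_2\,\|we^{-s^2w^2/2}\|_2=\tilde O(s^{-3/2}),$$

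and likewise for $b$. Fourier inversion and (i) bound the total contrast by $\tilde O(s+s^{-3/2}\Delta)$. Take $s=\Delta^{2/5}$. ∎

**Two layers.** Put $u=A_2^{-1}(x-b_2)$. By change of variables,

$$\log p(x)=-\tfrac12\big\|\mathrm{diag}(\gamma)^{-1}A_1^{-1}(\sigma^{-1}(u)-b_1)\big\|^2+\sum_i\log(\sigma^{-1})'(u_i)+\text{const}.$$

Apart from the constant, this is a combination with polynomially bounded coefficients of $O(d^2)$ products $a(u_i)b(u_j)$, where $a,b\in\{1,\sigma^{-1},\log(\sigma^{-1})'\}$. The same holds for $\log q$. For $\ell=1$, both are quadratic polynomials. In either case, Lemma A.1(ii) applied to $\log p-\log q$ gives

$$D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)=\tilde O(\Delta^{2/5}).$$

Talagrand's inequality [16] states that $W_2(\nu,\mathsf N(0,I))^2\le2D_{\rm KL}(\nu\|\mathsf N(0,I))$. Since $p$ is the image of $\mathsf N(0,I)$ under an $R_W^\ell$-Lipschitz bijection, $W_1(p,q)^2\le2R_W^{2\ell}D_{\rm KL}(q\|p)$. Hence $W_1(p,q)=\tilde O(\Delta^{1/5})\le\mathrm{poly}(N)\Delta^{1/6}$.

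**Any depth.** Let $f$ be $1$-Lipschitz with $f(0)=0$. Cutting it off linearly between radii $R$ and $2R$ changes its contrast by at most $2\Delta$. The result is $3$-Lipschitz, with Fourier transform bounded by $2R(4R)^d$. Convolving with $\mathsf N(0,s^2I)$ and applying Lemma A.1(i) gives

$$W_1(p,q)\le2\Delta+6s\sqrt d+8R^2(4R/s)^d(1+d/s^2)\Delta.$$

For $s=4R\Delta^{1/(d+3)}$ this is $\tilde O(\Delta^{1/(d+3)})\le\mathrm{poly}(N)\Delta^{1/(2d+6)}$. ∎

### A.2 Proof of Theorem 3.2

The generators have $P_G=\ell(d^2+d)\le2\ell d^2$ parameters. Changing one layer at a time shows that the map from parameters to $(\mathcal G,W_1)$ is $\mathrm{poly}(N)$-Lipschitz. So there is $K_0=\mathrm{poly}(N)\ge8$ such that $\mathcal G$ has diameter at most $K_0$, and has $t$-nets of size at most $(K_0/t)^{P_G}$ for $t\le K_0/2$.

For $j\ge1$, let $t_j=2^{-j}K_0$ and take a $t_j/8$-net. For each pair in the net, choose a $1$-Lipschitz function that vanishes at $0$ and whose contrast is the $W_1$ distance of the pair. This gives at most $2^{8jP_G}$ functions at level $j$.

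Divide the cube $[2^{-j},2^{1-j}]^P$ into $\lceil2^{8jP_G/P}\rceil^P$ equal cubic cells, and assign the level-$j$ functions to distinct cells. If $a$ lies in a cell assigned to $f$, set

$$f_a=\mathrm{dist}_\infty(a,\text{boundary of the cell})\cdot f.$$

Otherwise set $f_a=0$. All cells have disjoint interiors, so $|f_a(x)-f_{a'}(x)|\le\|a-a'\|_\infty\|x\|$. Thus $\mathcal F=\{f_a:a\in[0,1]^P\}$ is a $(P,3)$-class of $1$-Lipschitz functions.

Suppose $t_j<W_1(p,q)\le2t_j$. The function chosen for the nearest pair in the net has contrast at least $t_j/2$ on $(p,q)$. Taking $a$ at the center of its cell gives

$$W_{\mathcal F}(p,q)\ge2^{-j-2-8jP_G/P}\cdot\frac{t_j}2\ge\Big(\frac{W_1(p,q)}{2K_0}\Big)^{2+8P_G/P}.\qquad∎$$

## B Proofs for Section 4

Throughout, $d$ is sufficiently large, and

$$n=\lfloor(d-1)/3\rfloor,\qquad m=d-1-n,\qquad h=N^{-5},\qquad\eta=N^{-7}.$$

Thus $2n\le m\le2n+2$. Let $J=1$ in setting (a), and $J=\lfloor(\ell-1)/4\rfloor$ otherwise, so that $J\ge\ell/8$.

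Write the latent variable as $Z=\mathrm{diag}(\gamma)g$, where $g=(g_0,g',g'')\in\mathbb R\times\mathbb R^n\times\mathbb R^m$ is standard Gaussian. We have $\mathbb P(\|g\|>N)\le e^{-N^2/4}$.

### B.1 The keys

Call a row of a matrix *free* if its distance from the span of the earlier rows is at least $1/N$. If row $k$ of $D$ is free and $y$ is standard Gaussian, then $(Dy)_k$, given $(Dy)_1,\dots,(Dy)_{k-1}$, is Gaussian with standard deviation at least $1/N$.

**Lemma B.1.** *There is a set $\mathcal C$ of at least $N^{Jn^2/5}$ tuples $M=(M_1,\dots,M_J)$ of $n\times m$ matrices, with rows of norm at most $N$, such that for distinct $M,M'\in\mathcal C$, at least $J/2$ of the matrices $M_j-M_j'$ have at least $n/2$ free rows.*

*Proof.* Fix $M$, and let $M'$ have independent standard Gaussian entries. The span of the rows preceding a given row of $M_j-M_j'$ has codimension at least $n$. So, conditionally on all previous rows, that row fails to be free with probability at most $N^{-n}$.

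If the pair violates the claim, more than $Jn/4$ rows are not free. This has probability at most $2^{Jn}N^{-Jn^2/4}$. Also, $M'$ satisfies the norm bound with probability at least $1/2$. We can therefore keep adding tuples to $\mathcal C$ as long as $|\mathcal C|\,2^{Jn}N^{-Jn^2/4}<1/2$. ∎

### B.2 A general lower bound

Suppose we are given:

- scalar variables $U_\pm$ with densities $\nu_\pm$, which are functions of $g_0$;
- i.i.d. scalars $V_1,\dots,V_n$, which are functions of $g'$;
- a vector $Y\in\mathbb R^m$, which is a function of $g''$;
- increasing diffeomorphisms $T_s$ of $\mathbb R$, indexed by $s\in[-h,h]^J$.

Let $\bar y$ be the projection of $y$ onto the ball of radius $N$. For $M\in\mathcal C$, define

$$s_k^M(y)=\big(\eta(M_j\bar y)_k\big)_{j\le J}\in[-h,h]^J,\qquad X_\pm^M=\Big(U_\pm-\frac1N\sum_kV_k,\ \big(T_{s_k^M(Y)}(V_k)\big)_{k\le n},\ Y\Big).$$

Let $\rho_s$ be the density of $T_s(V_1)$, and let $\rho$ be a positive reference density. For two keys $M,M'$ and a frequency $\zeta$, write $s_k=s_k^M(Y)$ and $s_k'=s_k^{M'}(Y)$, and set

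$$I_k=\int\rho(\xi)\exp\Big(\frac{i\zeta}N\big(T_{s_k}^{-1}(\xi)-T_{s_k'}^{-1}(\xi)\big)\Big)d\xi.$$

We will verify four conditions with $\varepsilon=N^{-c\alpha_0}\ge N^{-d}$.

**(C1)** $W_1(\nu_+,\nu_-)\ge N^{-C}$, $\|\nu_\pm\|_\infty\le N^C$, and $|\hat\nu_+(\zeta)-\hat\nu_-(\zeta)|\le C\varepsilon$ for $|\zeta|\le N^{13}$.

**(C2)** $\int(\rho_s/\rho-1)^2\rho\le(3N)^{-2}$ for all $s$, and $(\xi,s)\mapsto T_s^{-1}(\xi)$ is $N$-Lipschitz.

**(C3)** For $M\ne M'$ and $|\zeta|\ge N^{13}$, $\ \mathbb E\prod_k(|I_k|+1/N)\le C\varepsilon^2$.

**(C4)** For each $M$ and each sign, some generator in the class has output equal to $\Psi(X_\pm^M)$ whenever $\|g\|\le N$. Both this output and $X_\pm^M$ always have norm at most $N^C(1+\|g\|)$. Here $\Psi$ is a fixed $1$-Lipschitz bijection with $\Psi(0)=0$ and $C$-Lipschitz inverse.

**Proposition B.2.** *Under (C1)–(C4), the bounds on $W_1$ and $W_{\mathcal F}$ in Theorem 4.1 hold for the pair $(p_M,q_M)$ given by (C4), for some $M\in\mathcal C$.*

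*Proof.* **Wasserstein distance.** For $x=(x_0,\xi,y)$, let

$$u_M(x)=x_0+\frac1N\sum_kT^{-1}_{s_k^M(y)}(\xi_k).$$

This function is $N^C$-Lipschitz by (C2), and $u_M(X_\pm^M)=U_\pm$. By (C1), the laws of $\Psi(X_+^M)$ and $\Psi(X_-^M)$ are at $W_1$ distance at least $N^{-C}$. By (C4) and Cauchy–Schwarz, passing to $p_M,q_M$ costs at most $N^Ce^{-N^2/8}$.

**Almost orthogonality.** Let $\Pi$ be the product of Lebesgue measure in $x_0$, the law $\rho^{\otimes n}$ in $\xi$, and the law of $Y$. The difference of the laws of $X_+^M$ and $X_-^M$ has $\Pi$-density

$$\Delta_M(x)=(\nu_+-\nu_-)(u_M(x))\prod_k\frac{\rho_{s_k^M(y)}(\xi_k)}{\rho(\xi_k)}.$$

Apply Plancherel's identity in $x_0$, and then integrate each $\xi_k$ separately:

$$\langle\Delta_M,\Delta_{M'}\rangle_{L^2(\Pi)}=\frac1{2\pi}\int|\hat\nu_+(\zeta)-\hat\nu_-(\zeta)|^2\ \mathbb E\prod_kI_k'\ d\zeta.$$

Here $I_k'$ is $I_k$ with the weight $\rho$ replaced by $\rho_{s_k}\rho_{s_k'}/\rho$. By (C2) and Cauchy–Schwarz,

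$$|I_k'-I_k|\le\tfrac2{3N}+\tfrac1{9N^2}\le\tfrac1N.$$

In particular $\prod_k|I_k'|\le e$. Also $\|\nu_+-\nu_-\|_2\le N^C$. Using (C1) for $|\zeta|\le N^{13}$ and (C3) otherwise, we obtain $B=N^C$ such that

$$\|\Delta_M\|\le B,\qquad|\langle\Delta_M,\Delta_{M'}\rangle|\le B^2\varepsilon^2\quad(M\ne M').$$

**One test detects few keys.** Say that $\varphi\in L^2(\Pi)$ *detects* $M$ if $|\langle\varphi,\Delta_M\rangle|>2B\varepsilon\|\varphi\|$. Suppose it detects $r\geq 1$ keys. Summing their $\Delta_M$ with suitable signs and applying Cauchy–Schwarz gives

$$4B^2\varepsilon^2r^2\le\Big\|\sum\pm\Delta_M\Big\|^2\le rB^2+r^2B^2\varepsilon^2.$$

Hence $r\le\varepsilon^{-2}\le N^{2d}$.

**Covering.** Choose $R=N^C$ so that $\|X_\pm^M\|\le R$ whenever $\|g\|\le N$. For $f\in\mathcal F$, put $\tilde f=(f\circ\Psi)\mathbf 1\{\|x\|\le R\}$. By (C4) and the growth bound,

$$\big|\mathbb E_{p_M}f-\mathbb E_{q_M}f-\langle\tilde f,\Delta_M\rangle\big|\le N^Ce^{-N^2/8}.$$

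Let $Q$ be the image under $\Psi$ of the normalized restriction of $\Pi$ to $|x_0|\le R$. Then $\|\tilde f\|\le\sqrt{2R}(1+R^2)$, and

$$\|\tilde f_1-\tilde f_2\|\le\sqrt{2R}\,(1+R^2)\Big\|\frac{f_1-f_2}{1+\|x\|^2}\Big\|_{L^2(Q)}.$$

Set $\epsilon_1=\Lambda N^{-Jn^2/(10P)}$. If $\epsilon_1>1$, the claim follows from $W_{\mathcal F}(p_M,q_M)\le N^C$. Otherwise, take an $\epsilon_1$-net of size at most $N^{Jn^2/10}$. The corresponding functions $\tilde f$ together detect at most $N^{Jn^2/10+2d}<|\mathcal C|$ keys. For any undetected key,

$$W_{\mathcal F}(p_M,q_M)\le N^C(\epsilon_1+\varepsilon).$$

Since $Jn^2\ge c\ell d^2$, this is the claimed bound. ∎

### B.3 Proof of Theorem 4.1 in setting (a)

**Lemma B.3.** *Let $a\in[N^{-16},N^{-14}]$ and $b\in[1/N,1/2]$. Then $U_\pm=a(Ng_0\pm b\sin Ng_0)$ satisfy (C1).*

*Proof.* Both variables are increasing functions of $g_0$ with slope at least $aN/2$, which bounds their densities. The monotone coupling is optimal on the line, so

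$$W_1(\nu_+,\nu_-)=2ab\,\mathbb E|\sin Ng_0|\ge ab/2.$$

Next,

$$\hat\nu_+(\zeta)-\hat\nu_-(\zeta)=2i\,\mathbb E\big[e^{ia\zeta Ng_0}\sin(a\zeta b\sin Ng_0)\big].$$

The smooth periodic function $t\mapsto\sin(a\zeta b\sin t)$ has mean zero and Fourier coefficients bounded by $1$. For $|\zeta|\le N^{13}$ we have $|a\zeta|\le1/2$. The difference is therefore at most $2\sum_{j\ne0}e^{-N^2(j+a\zeta)^2/2}\le Ce^{-N^2/8}$ in absolute value. ∎

Take $U_\pm$ from the lemma with $a=N^{-14}$ and $b=1/2$, and let

$$V=\sigma(g'),\qquad Y=\sigma(\sigma(g'')),\qquad T_s(v)=\sigma(v)+s,\qquad\rho=\rho_0.$$

**Condition (C4).** We have $U_+=\frac32a\,\sigma(Ng_0)$ and $U_-=\frac32a\,\sigma(Ng_0+\pi)-a\pi$. The three affine maps of the network are as follows.

1. The first multiplies $g_0$ by $N$ and adds $0$ or $\pi$.
2. The second forms $(U_\pm-\frac1N\sum_kV_k,\ V,\ \sigma(g''))$.
3. The third adds $\eta M_1Y$ to the middle block.

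These matrices and their inverses have norm at most $N^{15}$. Since $\|Y\|\le\|g\|$, (C4) holds with $\Psi$ applying $\sigma$ to the first coordinate. For $\ell=4$, append a layer with identity weights and include its activation in $\Psi$.

**Condition (C2).** With $H=\sigma^{-1}\circ\sigma^{-1}$, we have $\rho=(\phi\circ H)H'$, where $H(0)=0$, $1\le H'\le9$ and $|H''|\le C$. Hence

$$\rho\le9\phi,\qquad|(\log\rho)'(\xi)|\le C(1+|\xi|). \tag{4}$$

As $\rho_s=\rho(\cdot-s)$, this gives $\int(\rho_s/\rho-1)^2\rho\le Ch^2$. The map $T_s^{-1}(\xi)=\sigma^{-1}(\xi-s)$ is $C$-Lipschitz.

**Condition (C3).** The matrix $D=M_1-M_1'$ has at least $n/2$ free rows. For standard Gaussian $y$, each free row satisfies $|(Dy)_k|<N^{-2}$ with conditional probability at most $1/N$. By (4), the density of $Y$ is at most $9^m$ times the Gaussian density. So outside an event of probability at most

$$9^m2^nN^{-n/4}+e^{-N^2/4}\le N^{-cd},$$

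we have $\bar Y=Y$, and at least $n/4$ indices satisfy $|s_k-s_k'|\ge N^{-9}$.

Fix such an index. Then $I_k=\int\rho\,e^{iw\Theta}$, where

$$w=\frac{\zeta(s_k'-s_k)}N,\qquad|w|\ge N^3,\qquad\Theta(\xi)=\frac{\sigma^{-1}(\xi-s_k)-\sigma^{-1}(\xi-s_k')}{s_k'-s_k}.$$

The derivative $\Theta'(\xi)$ is an average of $(\sigma^{-1})''$ over points within $h$ of $\xi$. Since $(\sigma^{-1})''(\sigma(t))=\sin t/(3\sigma'(t)^3)$, the function $(\sigma^{-1})''$ is periodic, with simple zeros exactly at $\frac{2\pi}3\mathbb Z$.

The $1/N$-neighborhood of these zeros has $\rho$-mass at most $C/N$. Outside it, $|\Theta'|\ge c/N$ and $|\Theta''|\le C$. Integrating by parts on each remaining interval and using (4),

$$|I_k|\le\frac CN+\frac C{|w|}\Big(N\sum_{\text{endpoints}}\rho+N\int|\rho'|+N^2\Big)\le\frac CN.$$

Therefore $\mathbb E\prod_k(|I_k|+1/N)\le e\big((C/N)^{n/4}+N^{-cd}\big)$, which gives (C3).

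**Total variation.** The two outputs are the same injective function of $(U_\pm,g',g'')$, so $\mathrm{TV}(p,q)=\mathrm{TV}(\nu_+,\nu_-)$. As $N\to\infty$,

$$\mathbb E\cos(U_\pm/a)\to\frac1{2\pi}\int_0^{2\pi}\cos\big(t\pm\tfrac12\sin t\big)\,dt=\mp0.242\ldots$$

Hence $\mathrm{TV}(p,q)\ge1/5$. ∎

### B.4 Staircases from leaky ReLUs

Let $\sigma$ be as in (b). Define

$$\sigma_1(t)=\frac{\sigma(t)}{1-\tau}+\text{const},\qquad\sigma_2(t)=-\sigma(-t)+\text{const},$$

with constants chosen so that both maps are the identity on $(-\infty,-\omega]$. A *step* is the two-layer map

$$\psi_s(t)=s+\sigma_2(\sigma_1(t)-s).$$

Fix a radius $r\ge\omega$ and centers $t_1<\dots<t_J$ with gaps larger than $20Jr$. For $s\in[-r,r]^J$, the *staircase* $S_s$ is the composition of the maps $t\mapsto t_j+\psi_{s_j}(t-t_j)$ for $j=1,\dots,J$.

**Lemma B.4.** *We have $S_s'\in[1/2,2]$, $|\partial_{s_j}S_s|\le1$ and $|S_s(t)-t|\le4Jr$. If $t$ is farther than $6Jr$ from every center, and exactly $j$ centers lie to its left, then*

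$$S_s(t)=t+jc_\sigma+\tau(s_1+\dots+s_j),$$

*where $c_\sigma$ depends only on $\sigma$.*

*Proof.* Everywhere, $\psi_s'\in[1/2,2]$ and $\partial_s\psi_s\in[0,1/2]$. For $t\le-\omega-|s|$ we have $\psi_s(t)=t$. For $t\ge\omega+|s|$ we have $\sigma_1(t)-s\ge t-s\ge\omega$, so $\partial_t\psi_s=1$ and $\partial_s\psi_s=\tau$. Thus $\psi_s(t)=t+c_\sigma+\tau s$ on this connected region. Integrating $\psi_s'-1$ gives, for all real $s$ and $t$,

$$|\psi_s(t)-t|\le2(\omega+|s|). \tag{5}$$

So the running value in the composition stays within $4Jr$ of $t$. The input to step $j$ can be within $2r$ of $t_j$ only if $|t-t_j|\le6Jr$, which holds for at most one $j$. All other steps act as the identity or as the stated translation. The claims follow from this and the chain rule. ∎

### B.5 Proof of Theorem 4.1 in setting (b)

**Condition (C1).** Let $\delta=N^{-14}$. Use the staircase with radius $\omega$ and centers $j\delta/(J+1)$, whose gaps are at least $N^{-15}>20J\omega$. For a unit vector $a\in\mathbb R^J$, put $U_a=S_{\omega a}(\delta g_0)$.

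The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^J$ to $\mathbb R^{J-1}$ takes equal values at some antipodal pair. So for some $a$, the variables $U_\pm:=U_{\pm a}$ have the same first $J-1$ moments. Since $|U_\pm|\le\delta(|g_0|+1)$, Taylor's theorem gives, for $|\zeta|\le N^{13}$,

$$|\hat\nu_+(\zeta)-\hat\nu_-(\zeta)|\le2N^{-J}\,\frac{\mathbb E(|g_0|+1)^J}{J!}\le CN^{-J}.$$

Both densities are at most $2/\delta$.

Some partial sum satisfies $|a_1+\dots+a_j|\ge1/(2\sqrt J)$. With probability at least $c/J$, the variable $g_0$ lies in the middle third of $[\frac j{J+1},\frac{j+1}{J+1}]$. There Lemma B.4 gives $|U_+-U_-|\ge\tau\omega/\sqrt J$. Both variables increase with $g_0$, so $W_1(\nu_+,\nu_-)=\mathbb E|U_+-U_-|\ge N^{-C}$.

**Condition (C2).** Take $V=g'$, $Y=g''$ and $\rho=\phi$. Let $T_s$ be the staircase of radius $h$ whose centers divide the line into $J+1$ bins of equal Gaussian mass, numbered $0,\dots,J$. Its gaps are at least $1/N>20Jh$.

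Let $\mathcal B$ be the set of points within $10Jh$ of a center. Its length is at most $20J^2h$. For $\xi\notin\mathcal B$ in bin $j$, Lemma B.4 gives

$$T_s^{-1}(\xi)=\xi-jc_\sigma-\tau(s_1+\dots+s_j). \tag{6}$$

Write $v=\xi-T_s^{-1}(\xi)$, so that $|v|\le4Jh$. Then

$$\frac{\rho_s(\xi)}{\rho(\xi)}=(T_s^{-1})'(\xi)\,e^{\xi v-v^2/2}.$$

The first factor is $1$ outside $\mathcal B$ and at most $2$ on it. Hence

$$\int(\rho_s/\rho-1)^2\rho\le C(Jh)^2+CJ^2h\le CN^{-3}.$$

The partial derivatives of $T_s^{-1}(\xi)$ in $\xi$ and in each $s_j$ are at most $2$ in absolute value, which gives the Lipschitz bound.

**Condition (C3).** Let $D_j=M_j-M_j'$ and $w=\zeta\tau\eta/(2N)$, so that $|w|\ge N$. By (6), $I_k$ is within $40J^2h\le1/N$ of $\frac1{J+1}\sum_{j=0}^Je^{i\theta_j}$, where

$$\theta_j-\theta_{j-1}=-2w(D_j\bar Y)_k.$$

Decompose the sum as

$$\sum_{j=0}^Je^{i\theta_j}=\frac{e^{i\theta_0}+e^{i\theta_J}}2+\sum_{j=1}^J\frac{e^{i\theta_{j-1}}+e^{i\theta_j}}2.$$

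Using $|\cos t|\le1-\frac12\sin^2t$ and $J+1\le2J$, we obtain

$$|I_k|+\frac1N\le1+\frac2N-\frac1{4J}\sum_{j=1}^J\sin^2\big(w(D_j\bar Y)_k\big).$$

Let $\mathcal J$ be the set of $j$ for which $D_j$ has at least $n/2$ free rows. Then $|\mathcal J|\ge J/2$ by Lemma B.1. The inequality $1+t\le e^t$ and Jensen's inequality give

$$\prod_k\Big(|I_k|+\frac1N\Big)\le\frac{e^2}{|\mathcal J|}\sum_{j\in\mathcal J}\exp\Big(-\frac18\sum_k\sin^2\big(w(D_j\bar Y)_k\big)\Big).$$

Replacing $\bar Y$ by $Y$ changes the expectation of the right side by at most $e^{2-N^2/4}$.

Fix $j\in\mathcal J$ and reveal the coordinates of $D_jY$ in order. At a free row, $w(D_jY)_k$ is conditionally Gaussian with variance at least $1$. Its squared sine therefore has conditional mean at least $(1-e^{-2})/2>2/5$. Since $e^{-t/8}\le1-t/16$ on $[0,1]$, that row contributes a factor with conditional mean at most $39/40$. Every other factor is at most $1$. Thus

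$$\mathbb E\prod_k(|I_k|+1/N)\le e^2\big(e^{-n/80}+e^{-N^2/4}\big),$$

which gives (C3).

**Condition (C4).** A coordinate can idle for one layer through the map $t\mapsto\sigma(t+3N)-\sigma(3N)$. This map is the identity on $[-2N,2N]$ and never increases absolute values. The network has $\ell-1\ge4J$ activation layers, used as follows. Coordinates not mentioned are idle.

1. The first $2J$ layers compute $U_\pm$ from the first latent coordinate $\delta g_0$. The sign affects only biases.
2. The next affine map subtracts $\frac1N\sum_kV_k$ from that coordinate.
3. The next $2J$ layers apply the steps of $T_s$ to the middle block. In step $j$, the vector of shifts is $\eta M_jY$. The weights subtract it before $\sigma_2$ and add it back afterwards.
4. Any remaining layers are idle.

If $\|g\|\le N$, all idle coordinates lie in $[-2N,2N]$ and $\bar Y=Y$. The output is then $X_\pm^M$, so we take $\Psi$ to be the identity. For general $g$, the required norm bounds follow from (5).

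Each weight matrix has the form $E_1(I+H)E_2$. Here $E_1$ is a diagonal sign matrix, and $E_2$ is diagonal with entries in $\{\pm1,1/(1-\tau)\}$. The matrix $H$ maps one block into another, so $H^2=0$, and

$$\|H\|_{\rm op}\le\max\{\sqrt n/N,\ \eta N\sqrt n\}\le1/\ell.$$

The weight matrix and its inverse therefore have norm at most $(1+1/\ell)/(1-\tau)$. Every bias entry is $O(N)$, so the biases have norm at most $N^2$. Proposition B.2 now applies. ∎

### B.6 Proof of Theorem 4.1 in setting (c)

Keep $V,Y,T_s$ and $\rho$ from Section B.5, defined using the activation without its ripple. Conditions (C2) and (C3) are unchanged, and the bound proved for (C3) is $Ce^{-cd}$.

Replace the first stage of the network by a single layer. Choose a multiple $t_+\in[12N,13N]$ of $2\pi N^{-15}$, and let $t_-=t_++\pi N^{-15}$. For $|g_0|\le N$,

$$\sigma(\delta g_0+t_\pm)-\sigma(t_\pm)=\Big(1-\frac\tau2\Big)N^{-15}\Big(Ng_0\pm\frac\tau{2-\tau}\sin Ng_0\Big).$$

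Define $U_\pm$ by the right side. Lemma B.3 gives (C1).

When $\|g\|\le N$, every other input to an activation is below $10N$, so the rest of the network acts as before. For general $g$, the ripple changes each activation value by at most $\tau$ times the absolute value of its input, and only when that input exceeds $10N$. To check the norm bound, note that one of the following holds at each step on the middle block.

- Neither activation sees the ripple, and (5) applies.
- An activation sees the ripple. This moves its value toward $0$ without changing its sign.

So in both cases $|\psi_s(t)|\le|t|+C(\omega+|s|)$. Including the centers, which are $O(N)$, the output has norm at most $N^C(1+\|g\|)$. Hence (C4) holds, and Proposition B.2 applies with $\varepsilon=e^{-cd}$. ∎
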